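# A Short Finite-Time Analysis of Two Time-Scale Actor-Critic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Two time-scale actor-critic learns a policy and a linear value estimate together from one Markovian trajectory. Wu, Zhang, Xu and Gu showed that $\tilde{\mathcal O}(\epsilon^{-2.5})$ samples suffice for it to reach an $\epsilon$-stationary point of the average reward, up to the critic's approximation error. We give a short, self-contained proof of this theorem, including its separate bounds for the actor and the critic. The proof regards each quantity to be averaged as a reward and uses the Bellman equation of that reward. One lemma about this equation controls the Markovian noise, the motion of the critic's target and the smoothness of the objective. No mixing time, auxiliary chain or external perturbation theorem is needed, and the bounds have no logarithmic factors.

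## 1 Introduction

In an actor-critic method, the critic evaluates the current policy by temporal difference (TD) learning while the actor improves that policy by gradient ascent. When both learn from one trajectory, the samples are dependent, their law changes at every step, and the critic's target keeps moving.

Wu et al. [1] obtained finite-time bounds in this setting. Their proof goes back one mixing time, freezes the parameters, and compares the true trajectory with an auxiliary one. This is done three times: for the actor, the critic and the average-reward estimate. The argument uses twenty-one lemmas, fifteen of them on Markovian noise. It also imports a perturbation theorem for Markov chains [2] and a smoothness result for the objective [3].

This paper proves the same results from three short lemmas.

- We prove Theorem 4.5, Theorem 4.7 and Corollary 4.9 of [1] under the same assumptions, on general state spaces and for the whole range of step sizes. No outside result on Markov chains or reinforcement learning is used, and the policy gradient theorem is derived along the way.
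- The shorter proof gives slightly more. The logarithmic factors vanish, the approximation error enters squared, and the critic's step-size constant is unrestricted.

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_\infty$ for the supremum norm of a function, and $\mu h=\int h\,d\mu$. Total variation is $d_{TV}(P,Q)=\frac12\int|dP-dQ|$. The constant $C$ may change from line to line. Both $C$ and the constants in $\mathcal O(\cdot)$ may depend on the constants in the assumptions, the parameters of the algorithm and the initial values. They do not depend on time or on $\epsilon_{\rm app}$.

## 2 Related work

**Analyses through mixing times.** The treatment of noise in [1] builds on Bhandari et al. [4] and Zou et al. [5]. Zeng et al. [6] developed a general two time-scale framework, also based on mixing times, and recovered the actor-critic rate for finite MDPs without projection. In that framework, smoothness of the objective and Lipschitz continuity of the stationary law and the critic's target are hypotheses to be checked separately.

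**Analyses through the Poisson equation.** The average-reward Bellman equation is a Poisson equation, and its use in stochastic approximation is classical [7]. Konda and Tsitsiklis [8] used it in the asymptotic theory of actor-critic. The closest finite-time argument is that of Karimi et al. [9] for a single non-convex recursion. They assume a Lipschitz Poisson solution and verify this for policy gradient through earlier perturbation results. Two time-scale versions cover linear recursions [10], contractions [11], and projected recursions driven by finite controlled chains [12]. Carè et al. [13] prove Lipschitz dependence of Poisson solutions in greater generality than we need.

Our Lemmas B.1 and B.2 are elementary forms of these known tools. The simplification comes from how they are used. We solve the equation for the *scalar* drift of a potential, after dividing by the step size, so that the noise telescopes in one step. We then obtain every required smoothness property from the same lemma.

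Three other ingredients are borrowed. The performance difference identity is standard [14]. Treating the two critic variables in one weighted norm goes back to the analysis of average-cost TD learning [15, 8]. The choice of potentials and the summation by parts follow [1].

**Single time-scale methods.** Chen et al. [16] and Olshevsky and Gharesifard [17] obtained $\mathcal O(\epsilon^{-2})$ complexity with independent samples. Chen and Zhao [18] obtained $\tilde{\mathcal O}(\epsilon^{-2})$ in the present setting, using mixing times and an extra smoothness assumption on the stationary law. They later gave a Lyapunov analysis for continuous state-action spaces [19]. Proposition 4.8 below, which the main proof does not need, combines the ideas of [16–18] with our lemmas.

## 3 Preliminaries

### 3.1 Markov decision processes

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $\mathcal P$ and a reward with $|r(s,a)|\le U_r$. The policy $\pi_\theta$, $\theta\in\mathbb R^p$, has stationary state law $\mu_\theta$.

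A transition is written $O=(s,a,s')$. In $\mathbb E_\theta[\,\cdot\mid s]$ we draw $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$. In $\mathbb E_\theta[\,\cdot\,]$ we also draw $s\sim\mu_\theta$, so that $s$ and $s'$ have the same law. Put $P_\theta h(s)=\mathbb E_\theta[h(s')\mid s]$ and $r_\theta(s)=\mathbb E_\theta[r(s,a)\mid s]$. The average reward, value function and score are

$$J(\theta)=\mu_\theta r_\theta,\qquad V_\theta=\sum_{n\ge0}\big(P_\theta^n r_\theta-J(\theta)\big),\qquad \psi(\theta,O)=\nabla\log\pi_\theta(a|s).$$

### 3.2 The two time-scale actor-critic algorithm

Fix features $\phi:\mathcal S\to\mathbb R^d$ with $\|\phi\|\le1$. For $x=(\theta,\eta,\omega)$, the TD error is

$$\delta(x,O)=r(s,a)-\eta+(\phi(s')-\phi(s))^\top\omega .$$

The algorithm starts from a fixed $x_0$ and an arbitrarily distributed $s_0$. At time $k$ it draws $a_k\sim\pi_{\theta_k}(\cdot|s_k)$ and $s_{k+1}\sim\mathcal P(\cdot|s_k,a_k)$. With $O_k=(s_k,a_k,s_{k+1})$ and $\delta_k=\delta(x_k,O_k)$, it sets

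$$\begin{aligned}
\eta_{k+1}&=\eta_k+\gamma_k\big(r(s_k,a_k)-\eta_k\big),\\
\omega_{k+1}&=\Pi_{R_\omega}\big(\omega_k+\beta_k\delta_k\phi(s_k)\big),\\
\theta_{k+1}&=\theta_k+\alpha_k\delta_k\psi(\theta_k,O_k).
\end{aligned}$$

Here $\Pi_{R_\omega}$ projects onto the centered ball of radius $R_\omega$. The step sizes are positive and deterministic, with $\gamma_k\le1$ for all large $k$. For such $k$, the update of $\eta$ is a convex combination. Hence $\eta_k$, $\omega_k$ and $\delta_k$ are bounded by a deterministic constant.

## 4 Main theory

### 4.1 Assumptions

Define

$$A(\theta)=\mathbb E_\theta\big[\phi(s)(\phi(s')-\phi(s))^\top\big],\qquad b(\theta)=\mathbb E_\theta\big[(r(s,a)-J(\theta))\phi(s)\big].$$

The following assumptions are those of [1] and hold throughout.

**Assumption 4.1.** There is $\lambda>0$ with $z^\top A(\theta)z\le-\lambda\|z\|^2$ for all $\theta,z$.

**Assumption 4.2.** There are $m>0$ and $\rho\in(0,1)$ with $d_{TV}(P_\theta^n(s,\cdot),\mu_\theta)\le m\rho^n$ for all $\theta,s$ and $n\ge0$.

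**Assumption 4.3.** For all $\theta,\theta'$ and $O$:

- (a) $\|\psi(\theta,O)\|\le B$;
- (b) $\|\psi(\theta,O)-\psi(\theta',O)\|\le L_l\|\theta-\theta'\|$;
- (c) $|\pi_\theta(a|s)-\pi_{\theta'}(a|s)|\le L\|\theta-\theta'\|$.

Assumption 4.1 gives $\|A^{-1}\|\le1/\lambda$, so the TD fixed point $\omega^*(\theta)=-A(\theta)^{-1}b(\theta)$ has norm at most $2U_r/\lambda$. As in [1], the projection ball is chosen to contain every $\omega^*(\theta)$, and $\epsilon_{\rm app}$ is a constant with

$$\mathbb E_\theta\big[(\phi(s)^\top\omega^*(\theta)-V_\theta(s))^2\big]\le\epsilon_{\rm app}^2\quad\text{for all }\theta.$$

The critic's errors are $z=\omega-\omega^*(\theta)$ and $y=\eta-J(\theta)$. Their values at $x_k$ are $z_k$ and $y_k$. All bounds below hold for $t\ge1$.

### 4.2 Convergence of the actor

**Theorem 4.4.** Let $\alpha_k=c_\alpha(1+k)^{-\sigma}$ with $c_\alpha>0$ and $0<\sigma<1$. Put $\mathcal E(t)=\frac1t\sum_{k=1}^t\mathbb E[8\|z_k\|^2+2y_k^2]$. Then

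$$\frac1{t+1}\sum_{k=0}^t\mathbb E\|\nabla J(\theta_k)\|^2=\mathcal O\Big(\epsilon_{\rm app}^2+\frac1{t^{1-\sigma}}+\frac1{t^\sigma}+\mathcal E(t)\Big).$$

### 4.3 Convergence of the critic

**Theorem 4.5.** Let $0<\nu<\sigma<1$ and $c_\alpha,c_\beta,c_\gamma>0$, and take

$$\alpha_k=c_\alpha(1+k)^{-\sigma},\qquad\beta_k=c_\beta(1+k)^{-\nu},\qquad\gamma_k=c_\gamma(1+k)^{-\nu}.\tag{4.1}$$

Then

$$\frac1{t+1}\sum_{k=0}^t\mathbb E\big[\|z_k\|^2+y_k^2\big]=\mathcal O\Big(\frac1{t^{1-\nu}}+\frac1{t^\nu}+\frac1{t^{2(\sigma-\nu)}}\Big).$$

### 4.4 Convergence rate and sample complexity

**Corollary 4.6.** In the setting of Theorem 4.5,

$$\min_{0\le k\le t}\mathbb E\|\nabla J(\theta_k)\|^2=\mathcal O\Big(\epsilon_{\rm app}^2+\frac1{t^{1-\sigma}}+\frac1{t^\nu}+\frac1{t^{2(\sigma-\nu)}}\Big).$$

For $\sigma=3/5$ and $\nu=2/5$, the left side is at most $\mathcal O(\epsilon_{\rm app}^2)+\epsilon$ after $\mathcal O(\epsilon^{-2.5})$ samples.

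**Remark 4.7.** These statements imply those of [1], whose proof takes $c_\gamma=1$. The critic's error is averaged there over $\tau_t\le k\le t$, with $\tau_t=\mathcal O(\log t)$. For large $t$ that average is at most twice ours. The approximation term there is $\mathcal O(\epsilon_{\rm app})$. Ours is no larger when $\epsilon_{\rm app}\le1$, and otherwise their bound follows from the boundedness of $\nabla J$ (Lemma B.3).

One more use of the same lemmas removes the last term of Corollary 4.6.

**Proposition 4.8.** Take the step sizes (4.1) with $0<\nu\le\sigma<1$. If $\nu=\sigma$, let $c_\alpha$ be sufficiently small given the other constants. Then

$$\frac1{t+1}\sum_{k=0}^t\mathbb E\|\nabla J(\theta_k)\|^2=\mathcal O\Big(\epsilon_{\rm app}^2+\frac1{t^{1-\sigma}}+\frac1{t^\nu}\Big).$$

Thus two time-scale schedules attain complexity $\mathcal O(\epsilon^{-2-\zeta})$ for every $\zeta>0$, and $\sigma=\nu=1/2$ attains $\mathcal O(\epsilon^{-2})$.

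## 5 Conclusion and discussion

The finite-time theory of [1] follows from one fact: a bounded reward that is Lipschitz in a parameter has a Lipschitz average and a Lipschitz value function. Given this fact, the actor and the critic are analyzed as they would be with independent samples. Like [1], we rely on the projection to keep the critic bounded. We do not treat the unprojected algorithm.

## Appendix A. Proof Sketch

The actor's potential is $J$, and the critic's is $\|z\|^2+\kappa y^2$ for a suitable weight $\kappa$. Divide the one-step change of either potential by its step size. The leading term is a scalar $f(x_k,O_k)$ whose stationary mean $\bar f(x_k)$ controls the error we want to bound.

To pass from $f$ to $\bar f$, regard $f$ as a reward with value function $u$. The Bellman equation gives

$$\mathbb E[f(x_k,O_k)-\bar f(x_k)]=\mathbb E[u(x_k,s_k)-u(x_k,s_{k+1})].$$

Since $u$ is Lipschitz in $x$ (Lemma B.1), these terms telescope up to the length of the path of the iterates (Lemma B.2). Moreover $J$, $A$, $b$ and $\nabla J$ are themselves stationary means, so Lemma B.1 makes them Lipschitz as well (Lemma B.3).

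## Appendix B. Preliminary Lemmas

In this section $x$ ranges over a subset of a Euclidean space and consists of $\theta$ and possibly further coordinates. Call a measurable function $f(x,O)$ **regular** if it is bounded and is Lipschitz in $x$ uniformly in $O$. Its values may be scalars, vectors or matrices, and it may ignore some of its arguments. Sums and products of regular functions are regular, and $\psi$ is regular by Assumption 4.3. Write $\bar f(x)=\mathbb E_\theta[f(x,O)]$.

### B.1 The Bellman Equation of a Regular Reward

**Lemma B.1.** If $f$ is regular, then $\bar f$ is regular, and there is a regular $u(x,s)$ with

$$u(x,s)+\bar f(x)=\mathbb E_\theta[f(x,O)+u(x,s')\mid s].\tag{B.1}$$

*Proof.* For bounded $h$ on $\mathcal S$, put $G_\theta h=\sum_{n\ge0}(P_\theta^nh-\mu_\theta h)$. By Assumption 4.2 the series converges uniformly and $\|G_\theta h\|_\infty\le K\|h\|_\infty$, where $K=2m/(1-\rho)$. The operator $G_\theta$ vanishes on constants, and telescoping gives

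$$(I-P_\theta)G_\theta h=G_\theta(I-P_\theta)h=h-\mu_\theta h.$$

Fix a state $s^\circ$ and let $f_x(s)=\mathbb E_\theta[f(x,O)\mid s]$. Then $u(x,s)=G_\theta f_x(s)-G_\theta f_x(s^\circ)$ solves (B.1). Both $u$ and $\bar f$ are bounded.

Now subtract (B.1) at $x$ from (B.1) at $x'$. With $v=u(x',\cdot)-u(x,\cdot)$, this gives

$$(I-P_\theta)v+\bar f(x')-\bar f(x)=h,\tag{B.2}$$

where

$$h(s)=\mathbb E_{\theta'}[f(x',O)+u(x',s')\mid s]-\mathbb E_\theta[f(x,O)+u(x',s')\mid s].$$

The two integrands are bounded and differ by at most $C\|x-x'\|$. The two action distributions differ by at most $|\mathcal A|L\|\theta-\theta'\|$ in $\ell_1$. Hence $\|h\|_\infty\le C\|x-x'\|$.

Applying $\mu_\theta$ to (B.2) gives $\bar f(x')-\bar f(x)=\mu_\theta h$, so $\bar f$ is Lipschitz. Applying $G_\theta$ gives $v-\mu_\theta v=G_\theta h$. Since $v(s^\circ)=0$, it follows that $\|v\|_\infty\le2K\|h\|_\infty$, so $u$ is Lipschitz. ∎

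### B.2 Sums Along the Trajectory

**Lemma B.2.** Let $f$ be regular. Suppose that $x_k$ is determined by $(s_0,a_0,\dots,s_k)$ and that its $\theta$-component is the iterate $\theta_k$. Then

$$\Big\|\sum_{k=0}^t\mathbb E\big[f(x_k,O_k)-\bar f(x_k)\big]\Big\|\le C\Big(1+\sum_{k=0}^t\mathbb E\|x_{k+1}-x_k\|\Big).$$

*Proof.* Condition on $(s_0,a_0,\dots,s_k)$ and apply (B.1). The $k$-th summand becomes

$$\mathbb E\big[u(x_k,s_k)-u(x_{k+1},s_{k+1})\big]+\mathbb E\big[u(x_{k+1},s_{k+1})-u(x_k,s_{k+1})\big].$$

The first terms telescope to a quantity of norm at most $2\|u\|_\infty$. The second term has norm at most $C\,\mathbb E\|x_{k+1}-x_k\|$. ∎

We also use summation by parts. If $|w_k|\le M$ and $h_k>0$ is non-increasing, then

$$\sum_{k=0}^t\frac{w_k-w_{k+1}}{h_k}=\frac{w_0}{h_0}+\sum_{k=1}^t\Big(\frac1{h_k}-\frac1{h_{k-1}}\Big)w_k-\frac{w_{t+1}}{h_t}\le\frac{2M}{h_t}.\tag{B.3}$$

### B.3 Regularity of the Objective and the Critic's Target

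Let $\delta^*(\theta,O)$ be the TD error at $\eta=J(\theta)$ and $\omega=\omega^*(\theta)$.

**Lemma B.3.** The functions $J$, $\omega^*$, $\delta^*$ and $\nabla J$ are regular, and

$$\big\|\mathbb E_\theta[\delta^*\psi]-\nabla J(\theta)\big\|\le2B\epsilon_{\rm app}.\tag{B.4}$$

*Proof.* By Lemma B.1, $J$ and $A$ are regular, and then so is $b$. The bound $\|A^{-1}\|\le1/\lambda$ and the identity $A_1^{-1}-A_2^{-1}=A_1^{-1}(A_2-A_1)A_2^{-1}$ show that $A^{-1}$ is regular. Hence $\omega^*$ and $\delta^*$ are regular.

For $f=r$, the function constructed in Lemma B.1 is $V_\theta(s)-V_\theta(s^\circ)$. Therefore

$$D(\theta,O)=r(s,a)-J(\theta)+V_\theta(s')-V_\theta(s)$$

is regular, and $\mathbb E_\theta[D(\theta,O)\mid s]=0$ for all $\theta,s$.

Let $\theta'=\theta+\Delta$ with $\|\Delta\|\le1$, and put $\ell=\pi_{\theta'}(a|s)/\pi_\theta(a|s)$. Conditioning on $s$ gives $\mathbb E_\theta[\ell D(\theta',O)]=0$. Since $s$ and $s'$ have the same law, $\mathbb E_\theta[D(\theta',O)]=J(\theta)-J(\theta')$. By Assumption 4.3(a,b), $\log\ell$ equals $\langle\psi(\theta,O),\Delta\rangle+\mathcal O(\|\Delta\|^2)$ uniformly in $O$, and hence so does $\ell-1$. Thus

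$$J(\theta')-J(\theta)=\mathbb E_\theta\big[(\ell-1)D(\theta',O)\big]=\big\langle\mathbb E_\theta[D(\theta,O)\psi(\theta,O)],\Delta\big\rangle+\mathcal O(\|\Delta\|^2).$$

This proves the policy gradient formula $\nabla J=\mathbb E_\theta[D\psi]$ of [20]. Since $D\psi$ is regular, Lemma B.1 shows that $\nabla J$ is regular.

Finally, $\delta^*-D=\xi(s')-\xi(s)$ with $\xi=\phi^\top\omega^*(\theta)-V_\theta$, and $\mu_\theta|\xi|\le\epsilon_{\rm app}$. This gives (B.4). ∎

## Appendix C. Proof of Main Theorems and Propositions

All sums run over $0\le k\le t$. Since $\delta_k$ is bounded, $\|\theta_{k+1}-\theta_k\|\le C\alpha_k$.

### C.1 Proof of Theorem 4.4

The function $f(\theta,O)=\langle\nabla J(\theta),\delta^*\psi\rangle$ is regular. By (B.4),

$$\bar f\ge\|\nabla J\|^2-2B\epsilon_{\rm app}\|\nabla J\|\ge\tfrac34\|\nabla J\|^2-4B^2\epsilon_{\rm app}^2 .$$

Also $|\delta-\delta^*|\le2\|z\|+|y|$. Using first that $\nabla J$ is Lipschitz and then Young's inequality, we get

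$$\begin{aligned}
\frac{J(\theta_{k+1})-J(\theta_k)}{\alpha_k}&\ge\big\langle\nabla J(\theta_k),\delta_k\psi(\theta_k,O_k)\big\rangle-C\alpha_k\\
&\ge f(\theta_k,O_k)-\tfrac14\|\nabla J(\theta_k)\|^2-B^2\big(8\|z_k\|^2+2y_k^2\big)-C\alpha_k .
\end{aligned}$$

Sum over $k$ and take expectations. By (B.3), the left side totals at most $2U_r/\alpha_t\le Ct^\sigma$. By Lemma B.2 with parameter $\theta_k$, replacing $f$ by $\bar f$ costs at most $C(1+\sum\alpha_k)\le Ct^{1-\sigma}$. Hence

$$\tfrac12\sum\mathbb E\|\nabla J(\theta_k)\|^2\le C\big(t^\sigma+t^{1-\sigma}+t\epsilon_{\rm app}^2\big)+B^2\sum\mathbb E\big[8\|z_k\|^2+2y_k^2\big].\tag{C.1}$$

The last sum is at most $C+t\mathcal E(t)$. Divide by $t+1$. ∎

### C.2 Proof of Theorem 4.5

Let $x=(\theta,\eta,\omega)$, with $(\eta,\omega)$ restricted to a bounded set containing all iterates. Then $y$, $z$ and $\delta$ are regular. Since $\alpha_k\le C\beta_k$ and the projection is non-expansive, $\|x_{k+1}-x_k\|\le C\beta_k$.

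Choose $\kappa=c_\beta/(\lambda c_\gamma)$, so that $\kappa\gamma_k=\beta_k/\lambda$. Define the regular functions

$$W(x)=\|z\|^2+\kappa y^2,\qquad g(x,O)=\delta\,\langle z,\phi(s)\rangle+\lambda^{-1}y\,\big(r(s,a)-\eta\big).$$

We have $\mathbb E_\theta[\delta\phi(s)]=Az-y\,\mu_\theta\phi$ and $\mathbb E_\theta[r(s,a)-\eta]=-y$. Assumption 4.1 therefore gives

$$\bar g\le-\lambda\|z\|^2+|y|\,\|z\|-\lambda^{-1}y^2\le-\tfrac12\big(\lambda\|z\|^2+\lambda^{-1}y^2\big)\le-cW,$$

where $c=\frac12\min\{\lambda,1/(\lambda\kappa)\}$.

The projection ball contains $\omega^*(\theta_{k+1})$, so

$$\begin{aligned}
\|z_{k+1}\|&\le\big\|z_k+\beta_k\delta_k\phi(s_k)+\omega^*(\theta_k)-\omega^*(\theta_{k+1})\big\|,\\
y_{k+1}&=y_k+\gamma_k\big(r(s_k,a_k)-\eta_k\big)+J(\theta_k)-J(\theta_{k+1}).
\end{aligned}$$

By Lemma B.3, both targets $\omega^*$ and $J$ move by at most $C\alpha_k$. Square the two relations and add them with weights $1$ and $\kappa$. With $W_k=W(x_k)$, this gives

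$$W_{k+1}\le W_k+2\beta_k\,g(x_k,O_k)+M_k+C\beta_k^2,$$

where the motion of the targets contributes

$$M_k=2\big\langle z_k,\omega^*(\theta_k)-\omega^*(\theta_{k+1})\big\rangle+2\kappa y_k\big(J(\theta_k)-J(\theta_{k+1})\big).$$

Divide by $\beta_k$, sum, and take expectations. By (B.3), $\sum(W_k-W_{k+1})/\beta_k\le Ct^\nu$. By Lemma B.2, replacing $g$ by $\bar g$ costs at most $C(1+\sum\beta_k)\le Ct^{1-\nu}$. Hence

$$2c\sum\mathbb EW_k\le C\big(t^\nu+t^{1-\nu}\big)+\sum\mathbb EM_k/\beta_k.\tag{C.2}$$

With $q_k=\alpha_k/\beta_k$ we have $M_k/\beta_k\le Cq_k\sqrt{W_k}\le cW_k+Cq_k^2$. Therefore

$$\sum\mathbb EW_k\le C\Big(t^\nu+t^{1-\nu}+\sum q_k^2\Big).$$

If $2(\sigma-\nu)<1$, the last sum is $\mathcal O(t^{1-2(\sigma-\nu)})$. Otherwise $q_k^2\le C\beta_k$, and it is $\mathcal O(t^{1-\nu})$. Divide by $t+1$. ∎

### C.3 Proof of Corollary 4.6

Bound $\mathcal E(t)$ in Theorem 4.4 by Theorem 4.5, and use $t^{\nu-1}\le t^{\sigma-1}$ and $t^{-\sigma}\le t^{-\nu}$. The minimum over $k$ is at most the average. For $\sigma=3/5$ and $\nu=2/5$, each of the three remaining powers equals $t^{-2/5}$, and each iteration uses one sample. ∎

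This completes the proof of the results of [1].

### C.4 Proof of Proposition 4.8

The derivations of (C.1) and (C.2) remain valid when $\nu=\sigma$. We now apply Lemma B.2 to $M_k$ as well.

The proof that $\nabla J$ is regular works with any bounded function of $O$ in place of $r$. Thus $A$, $\mathbb E_\theta[r(s,a)\phi(s)]$ and $\mu_\theta\phi$ have regular derivatives. By the product rule and $\partial(A^{-1})=-A^{-1}(\partial A)A^{-1}$, so does $\omega^*$. It follows that $\nabla_\theta W$ is regular and $\|\nabla_\theta W\|\le C_0\sqrt W$. Here and below, $C_0$ denotes constants that are also independent of $c_\alpha$.

Taylor expansion of $\omega^*$ and $J$ gives

$$M_k\le\alpha_kF(x_k,O_k)+C\alpha_k^2,\qquad F=\langle\nabla_\theta W,\delta\psi\rangle,$$

and $F$ is regular. By (B.4), $\|\mathbb E_\theta[\delta\psi]\|\le\|\nabla J\|+2B\epsilon_{\rm app}+C_0\sqrt W$. Hence

$$\bar F(x_k)\le C_0\big(N_k+\epsilon_{\rm app}^2\big),\qquad N_k=W_k+\|\nabla J(\theta_k)\|^2.$$

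Apply Lemma B.2 to $qF(x,O)$ with the parameter $(x,q)$, where $q\in[0,q_0]$. The sequence $q_k$ is non-increasing, so it adds at most $q_0$ to the path length. We obtain

$$\sum\mathbb EM_k/\beta_k\le Ct^{1-\nu}+C_0\sum q_k\big(\mathbb EN_k+\epsilon_{\rm app}^2\big).$$

Insert this into (C.2), and the result into (C.1). Adding the two bounds gives

$$\sum\mathbb EN_k\le C\big(t^\sigma+t^{1-\nu}+t\epsilon_{\rm app}^2\big)+C_0\sum q_k\,\mathbb EN_k .$$

If $\nu<\sigma$, then $C_0q_k\le1/2$ for all but finitely many $k$. If $\nu=\sigma$, this holds for all $k$ once $c_\alpha\le c_\beta/(2C_0)$. The exceptional terms contribute a constant because $N_k$ is bounded. Move the remaining terms to the left side and divide by $t+1$. ∎
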